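\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\db}[1]{\langle#1\rangle}
\newcommand{\bx}[1]{\mathbf{#1}}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\Vol}{Vol}

\title{Time-Invariant Polytopic and Interval Observers for Detectable
Linear Systems: A Short Proof via a Shifted Companion Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Zhu, Pati
and Yong: every detectable linear continuous-time (CT) or discrete-time
(DT) system with interval-bounded noise and initial state has, for every
stabilizing gain, time-invariant polytopic and interval observers that
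enclose the state and are input-to-state stable (ISS). A single shifted
block companion matrix replaces the two Jordan-form constructions of the
original proof, at the price of a possibly larger observer. Enclosure and
ISS are then the sign and the size of one variation-of-constants formula.
We prove ISS of the widths for all uncertainty intervals. ISS of the volumes
follows under the original normalization of the noise, and it is uniform
over intervals of bounded aspect ratio.
\end{abstract}

\section{Introduction}
When only bounds on the noise are known, a state estimator should return a
set that is certain to contain the state and that is eventually small if the
noise is small. Zhu, Pati and Yong \cite{zhu} showed that for linear systems,
detectability is enough to generate such polytopes and intervals by a
time-invariant embedding system. Our purpose is to give an elementary proof
of their theorem.

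\noindent\emph{Literature Review.}
Interval observers are traditionally built on positive error dynamics
\cite{gouze}. Positivity can be obtained from time-varying coordinates
\cite{mazenc}, from constant coordinates under observability \cite{dinh}, or
by splitting matrices into positive and negative parts and doubling the
state \cite{cacace,khajenejad}. Doubling is always possible, but it may
destroy stability. Another option is to surround a Luenberger estimate by an
invariant error set \cite{meslem}. This gives a different observer from the
one studied here.

In \cite{zhu}, stability survives the doubling because the closed-loop
matrix is first lifted to a matrix $Q$ that contracts the $\infty$-norm. The
main difficulty is the existence of this lift, which is taken from
\cite{molchanov,polanski,christophersen}. The construction computes a real
Jordan form, fits a regular polygon to each pair of complex eigenvalues, and
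rescales the Jordan chains. The polygon conditions differ in CT and DT, and
the DT case also uses a linear program. The analysis of the observer then
invokes a framer theorem, a lemma on interval products and a differential
inequality for logarithmic norms.

Two known ideas lie behind our shortcut. The first is to use a high power of
a Schur matrix. Geiselhart, Gielen, Lazar and Wirth \cite{geiselhart} obtain
DT polyhedral Lyapunov functions by stacking powers, and our matrix $P$ is
such a stack. Bako and Andrieu \cite{bakoDT} use a high power to obtain
stable interval estimators for all detectable DT systems; the CT analogue in
\cite{bakoCT} is a delay equation. The second idea is to pass from CT to DT
by adding a multiple of the identity, as in the Euler approximating system
\cite{blanchini} and in positive realization \cite{vandenhof}.

We know of no proof of the theorem other than that of \cite{zhu}. The
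shortest one we can assemble from existing results discretizes the system,
applies the converse Lyapunov theorem of \cite{geiselhart}, extracts $Q$ by
linear programming duality \cite{blanchini}, and continues as in \cite{zhu}.

\noindent\emph{Contributions.}
We prove all three theorems of \cite{zhu}, with the same numbering, for the
same observer and every stabilizing gain. There are two simplifications.
First, $Q$ is written down in one formula for CT and DT, and is checked by
one block multiplication. No canonical form, converse Lyapunov theorem or
duality is needed, and the Lyapunov function comes out as a consequence.
Second, we track the distances from the state to its bounds, as in
\cite{gouze,cacace}, so that one formula yields both correctness and ISS and
replaces the three auxiliary results above. The only spectral facts used are
the eigenvalue tests for stability; in particular, $M^k\to0$ if all
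eigenvalues of $M$ lie in the open unit disc \cite[Thm.~5.6.12]{horn}. We
also supply the passage from widths to volumes, which \cite{zhu} treats in
one sentence. It needs a nondegeneracy condition on the noise intervals,
which the normalization in \cite{zhu} provides.

\section{Preliminaries}
\emph{Notation.} Inequalities are entrywise, $\norm{\cdot}$ is the vector or
induced $\infty$-norm, and
$\mu(Q)=\max_i(Q_{ii}+\sum_{j\ne i}|Q_{ij}|)$. For a real matrix $M$, let
$M^\oplus=\max(M,0)$ and $M^\ominus=M^\oplus-M$, and put
\[
J=\begin{bmatrix}I\\-I\end{bmatrix},\qquad
\db M=\begin{bmatrix}M^\oplus&M^\ominus\\M^\ominus&M^\oplus\end{bmatrix},
\]
where the size of $J$ is set by the context. By inspection,
\begin{equation}\label{eq:double}
\db M\ge0,\qquad \db MJ=JM,\qquad \norm{\db M}=\norm M .
\end{equation}
An interval $\mathcal I=[\underline a,\overline a]$ is encoded by the bold
column vector $\bx a=(\overline a,-\underline a)$, so that
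$\mathcal I=\{a\mid Ja\le\bx a\}$. Its width is
$\wid\mathcal I=\norm{\overline a-\underline a}$. For $a\in\mathcal I$, the
\emph{slack} $\bx a-Ja=(\overline a-a,\,a-\underline a)$ is nonnegative and
its two halves sum to $\overline a-\underline a$. Hence
\begin{equation}\label{eq:slack}
\norm{\bx a-Ja}\le\wid\mathcal I\le2\norm{\bx a-Ja}.
\end{equation}
The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. We
write $x_t^+$ for $\dot x_t$ in CT and for $x_{t+1}$ in DT.

\begin{defn}[Embedding Matrix, cf.\ \cite{cacace,khajenejad}]
For a square matrix $Q$, let $Q^\downarrow$ be $Q^\ominus$ in DT, and
$Q^\ominus$ with its diagonal set to zero in CT. With
$Q^\uparrow=Q+Q^\downarrow$, the embedding matrix of $Q$ is
\[
G=\begin{bmatrix}Q^\uparrow&Q^\downarrow\\
Q^\downarrow&Q^\uparrow\end{bmatrix}.
\]
Its transition matrix $\Phi_t$ is $e^{Gt}$ in CT and $G^t$ in DT.
\end{defn}

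We say that $Q$ \emph{contracts at rate $q$} if $\mu(Q)\le q<0$ (CT), or if
$\norm Q\le q$ and $0<q<1$ (DT). In that case we put
\[
\begin{aligned}
\phi_t&=e^{qt},& \theta&=\textstyle\int_0^\infty\phi_t\,dt=1/|q|
&&\text{(CT)},\\
\phi_t&=q^t,& \theta&=\textstyle\sum_{t\ge0}\phi_t=1/(1-q)&&\text{(DT)}.
\end{aligned}
\]

\begin{lem}\label{lem:pos}
If $Q$ contracts at rate $q$, then $GJ=JQ$, and $\Phi_t\ge0$ and
$\norm{\Phi_t}\le\phi_t$ for all $t\ge0$.
\end{lem}
\begin{proof}
In DT, $G=\db Q$ and all claims follow from \eqref{eq:double}. In CT, choose
$\eta$ so that $Q+\eta I$ has a nonnegative diagonal. Then
$G+\eta I=\db{Q+\eta I}$, a nonnegative matrix of norm $\mu(Q)+\eta$. Apply
\eqref{eq:double} and
$\Phi_t=e^{-\eta t}\sum_{k\ge0}t^k(G+\eta I)^k/k!$.
\end{proof}

\section{Problem Formulation}
Consider the CT or DT system
\begin{equation}\label{eq:sys}
\begin{aligned}
x_t^+&=Ax_t+Bu_t+Ww_t,\\
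y_t&=Cx_t+Du_t+Vv_t,
\end{aligned}
\end{equation}
with state $x_t\in\mathbb R^n$ and known signals $u_t$ and $y_t$. The
unknowns $x_0$, $w_t$ and $v_t$ lie in known intervals $\mathcal X_0$,
$\mathcal W\subset\mathbb R^{n_w}$ and $\mathcal V\subset\mathbb R^{n_v}$. An
absent noise is modeled by $W=0$ or $V=0$, so $n_w,n_v\ge1$. In CT, the
inputs are locally integrable and differential equations hold almost
everywhere. Let
\[
\nu=\Vol\mathcal W+\Vol\mathcal V .
\]
In \cite{zhu}, $\mathcal W$ and $\mathcal V$ are normalized to products of
copies of $[-1,1]$, so that $\nu>0$.

\begin{problem}[\cite{zhu}]\label{prob}
For detectable $(A,C)$, find time-invariant observers whose polytopic and
interval estimates $\hat X_t$ satisfy, for all $t\ge0$,
(i) $x_t\in\hat X_t$, and (ii)
\begin{equation}\label{eq:iss}
\Vol\hat X_t\le\beta(\Vol\mathcal X_0,t)+\gamma(\nu),
\end{equation}
for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$.
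\end{problem}

\section{Polytopic and Interval Observers}
By detectability, some gain $L$ makes $A_{cl}=A-LC$ Hurwitz (CT) or Schur
(DT). Fix any such gain, for instance an optimal one. Then \eqref{eq:sys}
gives
\begin{equation}\label{eq:cl}
x_t^+=A_{cl}x_t+Ed_t+b_t,
\end{equation}
where $E=[\,W\ \ {-LV}\,]$, the noise $d_t=(w_t,v_t)$ lies in
$\mathcal D=\mathcal W\times\mathcal V$, and $b_t=Ly_t+(B-LD)u_t$ is known.

\subsection{Non-Square Transformation in Closed Form}
A pair of real matrices $P\in\mathbb R^{m\times n}$,
$Q\in\mathbb R^{m\times m}$ is a \emph{contracting lift} of $A_{cl}$ if $P$
has rank $n$, $PA_{cl}=QP$, and $Q$ contracts at some rate $q$. The next
statement is due to \cite{molchanov,polanski,christophersen}.

\begin{thm}\label{thm:lift}
For any $A_{cl}\in\mathbb R^{n\times n}$, the CT or DT system
$x_t^+=A_{cl}x_t$ is asymptotically stable if and only if $A_{cl}$ has a
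contracting lift. For every such lift, the solutions satisfy
$\norm{Px_t}\le\phi_t\norm{Px_0}$, so $\norm{Px}$ is a strict polyhedral
Lyapunov function.
\end{thm}
\begin{proof}
Suppose that the system is asymptotically stable. We first put the
eigenvalues $\lambda$ of $A_{cl}$ in a disc $|\lambda+c|<r$. In DT, we can do
so with $c=0$ and $r<1$. In CT, we can do so with $r<c$, because
\[
|\lambda+c|^2=c^2+2c\operatorname{Re}\lambda+|\lambda|^2<c^2
\]
for large $c$. Now $M=(A_{cl}+cI)/r$ is Schur, so $\norm{M^N}\le1$ for some
$N\ge2$. Define
\begin{equation}\label{eq:lift}
\begin{gathered}
P=\begin{bmatrix}I\\M\\\vdots\\M^{N-1}\end{bmatrix},\qquad
S=\begin{bmatrix}0&I&&\\\vdots&&\ddots&\\0&&&I\\M^N&0&\cdots&0\end{bmatrix},\\
Q=rS-cI .
\end{gathered}
\end{equation}
Then $P$ has rank $n$, $PM=SP$ and $\norm S\le1$. Since $A_{cl}=rM-cI$, we
get $PA_{cl}=QP$. Finally, $\mu(Q)\le r-c<0$ in CT and $\norm Q\le r<1$ in
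DT.

Conversely, let $(P,Q)$ be any contracting lift. Then $JPA_{cl}=GJP$, so
$JPx_t=\Phi_tJPx_0$, and Lemma~\ref{lem:pos} gives
$\norm{Px_t}\le\phi_t\norm{Px_0}$. As $x\mapsto\norm{Px}$ is a norm, the
system is asymptotically stable. In CT, the same bound shows that the right
derivative of $\norm{Px_t}$ is at most $q\norm{Px_t}$.
\end{proof}

The lift \eqref{eq:lift} has dimension $m=nN$, which can be much larger than
necessary. For example, the Jordan construction gives $m=n$ when the
spectrum is real. The results below hold for \emph{every} contracting lift,
so they also cover the smaller lifts used in \cite{zhu}.

\subsection{Observer Design and Analysis}
Fix a contracting lift $(P,Q)$, and let $G$ be the embedding matrix of $Q$.
Let $[\,K_1\ K_2\,]$ be the pseudoinverse of $[\,P^\top\ C^\top]^\top$, so
that $K_1P+K_2C=I$. With $\bx x_0$, $\bx d$ and $\bx v$ encoding
$\mathcal X_0$, $\mathcal D$ and $\mathcal V$, the observer is
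\begin{equation}\label{eq:obs}
\begin{aligned}
\bx z_t^+&=G\bx z_t+\db{PE}\bx d+JPb_t,\quad \bx z_0=\db P\bx x_0,\\
\bx o_t&=J(y_t-Du_t)+\db{-V}\bx v,\\
\hat{\bx x}_t&=\db{K_1}\bx z_t+\db{K_2}\bx o_t .
\end{aligned}
\end{equation}
Its polytopic and interval estimates are
\begin{equation}\label{eq:sets}
\begin{aligned}
\hat X_t^P&=\{x\mid JPx\le\bx z_t,\ JCx\le\bx o_t\},\\
\hat X_t^I&=\{x\mid Jx\le\hat{\bx x}_t\}.
\end{aligned}
\end{equation}
Writing out $\bx z_t=(\overline z_t,-\underline z_t)$ gives
\cite[(10)--(13)]{zhu}, up to evident misprints there. The initial value,
implicit in \cite{zhu}, encodes the smallest interval containing
$P\mathcal X_0$. Intersecting \eqref{eq:sets} with a known state domain, as
\cite{zhu} does, preserves the enclosure and can only reduce the volumes.

\begin{thm}[Correctness]\label{thm:correct}
For every stabilizing gain, every contracting lift and every trajectory of
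\eqref{eq:sys}, we have $x_t\in\hat X_t^P\subseteq\hat X_t^I$ for all
$t\ge0$.
\end{thm}
\begin{proof}
Let $e_t=\bx z_t-JPx_t$. Multiply \eqref{eq:cl} by $JP$ and subtract the
result from \eqref{eq:obs}. Since $JPA_{cl}=GJP$ and $JPE=\db{PE}J$, this
gives $e_t^+=Ge_t+\db{PE}(\bx d-Jd_t)$. Thus
\begin{equation}\label{eq:voc}
e_t=\Phi_t\db P(\bx x_0-Jx_0)
+\!\int_0^t\!\Phi_{t-s}\db{PE}(\bx d-Jd_s)\,ds
\end{equation}
in CT. In DT, the integral becomes a sum over $0\le s<t$ with kernel
$\Phi_{t-1-s}$. By \eqref{eq:double} we also have, for any
$x\in\mathbb R^n$,
\begin{align}
\bx o_t-JCx_t&=\db{-V}(\bx v-Jv_t),\label{eq:out}\\
\hat{\bx x}_t-Jx&=\db{K_1}(\bx z_t-JPx)\nonumber\\
&\quad+\db{K_2}(\bx o_t-JCx).\label{eq:read}
\end{align}
Every factor on the right of \eqref{eq:voc} and \eqref{eq:out} is
nonnegative, so $x_t\in\hat X_t^P$. The right side of \eqref{eq:read} is
nonnegative for $x\in\hat X_t^P$, so $\hat X_t^P\subseteq\hat X_t^I$.
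\end{proof}

Stability follows by taking norms in the same identities. We say that an
interval has \emph{aspect ratio at most $\kappa$} if its longest side is at
most $\kappa$ times its shortest.

\begin{thm}[Input-to-State Stability]\label{thm:iss}
For every stabilizing gain and every contracting lift, there are
$k_0,k_1>0$, independent of $\mathcal X_0$, $\mathcal W$, $\mathcal V$ and
the trajectory, such that for all $t\ge0$,
\begin{equation}\label{eq:width}
\wid\hat X_t^I\le k_0\phi_t\wid\mathcal X_0+k_1\wid\mathcal D .
\end{equation}
Moreover, both $\hat X_t^P$ and $\hat X_t^I$ satisfy \eqref{eq:iss}
\begin{enumerate}
\item[(a)] for any given $\mathcal X_0,\mathcal W,\mathcal V$ with $\nu>0$,
where $\beta$ and $\gamma$ may depend on these intervals;
\item[(b)] for each $\kappa\ge1$, with one pair $\beta,\gamma$ for all
$\mathcal X_0,\mathcal W,\mathcal V$ of aspect ratio at most $\kappa$.
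\end{enumerate}
\end{thm}
\begin{proof}
By \eqref{eq:voc}, \eqref{eq:slack} and Lemma~\ref{lem:pos},
\[
\norm{e_t}\le\phi_t\norm P\wid\mathcal X_0+\theta\norm{PE}\wid\mathcal D .
\]
Likewise, \eqref{eq:out} has norm at most $\norm V\wid\mathcal D$. Insert
both bounds in \eqref{eq:read} at $x=x_t$ and use \eqref{eq:slack}. This
gives \eqref{eq:width} for any positive $k_0\ge2\norm{K_1}\norm P$ and
$k_1\ge2\theta\norm{K_1}\norm{PE}+2\norm{K_2}\norm V$. Both volumes are at
most $(\wid\hat X_t^I)^n$, and hence at most
\begin{equation}\label{eq:vol}
(2k_0\phi_t\wid\mathcal X_0)^n+(2k_1\wid\mathcal D)^n .
\end{equation}
For (a), bound \eqref{eq:vol} by a constant $\Gamma>0$, and take
$\gamma(s)=\Gamma s/\nu$ and any $\beta$. For (b), an interval
$\mathcal I\subset\mathbb R^k$ of aspect ratio at most $\kappa$ has
$\wid\mathcal I\le\kappa(\Vol\mathcal I)^{1/k}$. We may therefore take
\begin{align*}
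\beta(s,t)&=(2k_0\kappa\phi_t)^n s,\\
\gamma(s)&=(2k_1\kappa)^n\max\{s^{n/n_w},s^{n/n_v}\}.\qedhere
\end{align*}
\end{proof}

Part (a) contains \cite[Thm.~3]{zhu}, where the system and its intervals are
given and the noise is normalized. The bound \eqref{eq:width} and part (b)
add uniformity in the intervals. Since Theorem~\ref{thm:lift} supplies a lift
for every stabilizing gain, Problem~\ref{prob} is solved for every detectable
CT or DT system with $\nu>0$. This completes the proof of the theorem of
\cite{zhu}.

\section{Illustrative Examples}
The examples can be checked by hand and are not used in the proofs.

\subsection{CT System Example}
The polygons of \cite{polanski} are a special case of \eqref{eq:lift}. Let
$A_{cl}\in\mathbb R^{2\times2}$ have eigenvalues $\sigma\pm j\omega$ with
$\sigma<0<\omega$. For $N\ge2$, put
\[
c=\omega\cot(\pi/N)-\sigma,\qquad r=\omega\csc(\pi/N).
\]
Then $M$ has eigenvalues $e^{\pm j\pi/N}$, so $M^N=-I$. The verification of
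\eqref{eq:lift} used only $\norm{M^N}\le1$ and $r<c$. Here $r<c$ reads
$\sigma+\omega\tan(\pi/(2N))<0$, which is the polygon condition
\cite[(8a)]{zhu}.

All blocks of $Q$ are now multiples of $I$, so we may keep only the first row
of each block of $P$. The rank remains two because $M$ has no real
eigenvalue. The resulting $N\times N$ matrix $Q$ is \cite[(16)]{zhu}. For
the Chua example of \cite{zhu}, $\sigma=-0.645$ and $\omega\approx3.844$, and
the condition first holds at $N=10$, the dimension reported there.

\subsection{DT System Examples}
In these examples, $B$, $C$, $D$, $V$ and $L$ are zero.

1) Let $A=\frac12\left[\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right]$.
All row sums of $\db A$ equal one, so the embedding of $A$ itself is not
asymptotically stable. With $r=3/4$ we have $\norm{M^2}=8/9$, and
\eqref{eq:lift} gives a lift of dimension four and rate $3/4$.

2) The condition $\nu>0$ cannot be dropped from Theorem~\ref{thm:iss}(a).
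Let $n=1$, $A=0$, $W=[\,1\ \ 0\,]$, $\mathcal W=[-1,1]\times\{0\}$ and
$\mathcal V=\{0\}$. Every correct estimate contains $[-1,1]$ for $t\ge1$,
while the right side of \eqref{eq:iss} tends to zero.

3) The bound on the aspect ratio cannot be dropped from
Theorem~\ref{thm:iss}(b), even with normalized noise. Let
$A=\frac12\left[\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right]$, $W=0$
and $\mathcal X_0=[-R,R]\times[-1/R,1/R]$. Then $\Vol\mathcal X_0=4$ for all
$R>0$. Every correct interval at $t=1$ contains $\pm(R/2,R/2)$ and so has
volume at least $R^2$.

\section{Conclusion and Future Work}
The theorem of Zhu, Pati and Yong rests on two identities. The relation
$PM=SP$ for a block companion matrix lifts every stable CT or DT matrix to a
contracting one. The slack formula \eqref{eq:voc} then gives enclosure by its
sign and stability by its norm. We have not tried to minimize the dimension
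of the lift. It would be useful to know when rows of \eqref{eq:lift} can be
discarded, as in the CT example, without computing a canonical form.

\begin{thebibliography}{99}
\bibitem{zhu} F.~Zhu, T.~Pati, and S.~Z. Yong, ``Time-invariant polytopic and
interval observers for uncertain linear systems via non-square
transformation,'' arXiv:2512.03160, 2025.

\bibitem{gouze} J.-L. Gouz\'e, A.~Rapaport, and M.~Z. Hadj-Sadok, ``Interval
observers for uncertain biological systems,'' \emph{Ecological Modelling},
vol.~133, pp.~45--56, 2000.

\bibitem{mazenc} F.~Mazenc and O.~Bernard, ``Interval observers for linear
time-invariant systems with disturbances,'' \emph{Automatica}, vol.~47,
no.~1, pp.~140--147, 2011.

\bibitem{dinh} T.~N. Dinh and G.~Q.~B. Tran, ``Systematic interval observer
design for linear systems,'' \emph{Automatica}, vol.~180, 112477, 2025.

\bibitem{cacace} F.~Cacace, A.~Germani, and C.~Manes, ``A new approach to
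design interval observers for linear systems,'' \emph{IEEE Trans. Autom.
Control}, vol.~60, no.~6, pp.~1665--1670, 2015.

\bibitem{khajenejad} M.~Khajenejad and S.~Z. Yong, ``Tight remainder-form
decomposition functions with applications to constrained reachability and
guaranteed state estimation,'' \emph{IEEE Trans. Autom. Control}, vol.~68,
2023.

\bibitem{meslem} N.~Meslem, N.~Loukkas, and J.~J. Martinez, ``Using set
invariance to design robust interval observers for discrete-time linear
systems,'' \emph{Int. J. Robust Nonlinear Control}, vol.~28, 2018.

\bibitem{molchanov} A.~P. Molchanov and E.~S. Pyatnitskii, ``Lyapunov
functions that specify necessary and sufficient conditions of absolute
stability of nonlinear nonstationary control systems,'' \emph{Automation and
Remote Control}, vol.~47, 1986.

\bibitem{polanski} A.~Pola\'nski, ``On infinity norms as Lyapunov functions
for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~40, no.~7,
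pp.~1270--1274, 1995.

\bibitem{christophersen} F.~J. Christophersen and M.~Morari, ``Further
results on `Infinity norms as Lyapunov functions for linear systems',''
\emph{IEEE Trans. Autom. Control}, vol.~52, no.~3, pp.~547--553, 2007.

\bibitem{geiselhart} R.~Geiselhart, R.~H. Gielen, M.~Lazar, and F.~R. Wirth,
``An alternative converse Lyapunov theorem for discrete-time systems,''
\emph{Systems \& Control Letters}, vol.~70, pp.~49--59, 2014.

\bibitem{bakoDT} L.~Bako and V.~Andrieu, ``Interval-valued estimation for
discrete-time linear systems: application to switched systems,''
arXiv:1912.10770, 2019.

\bibitem{bakoCT} L.~Bako and V.~Andrieu, ``On the tightest interval-valued
state estimator for linear systems,'' arXiv:1805.04182, 2018.

\bibitem{blanchini} F.~Blanchini and S.~Miani, \emph{Set-Theoretic Methods in
Control}, 2nd~ed. Birkh\"auser, 2015.

\bibitem{vandenhof} J.~M. van den Hof, ``Realization of continuous-time
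positive linear systems,'' \emph{Systems \& Control Letters}, vol.~31,
pp.~243--253, 1997.

\bibitem{horn} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis},
2nd~ed. Cambridge University Press, 2012.
\end{thebibliography}

\end{document}
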